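\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimum Dominating Set problem on random regular graphs of large degree: parabolic relaxation law and sharp cluster transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
The cavity method predicts that dominating sets of a random $d$-regular graph have a cluster transition, where the heat bath dynamics stops relaxing, and later a condensation transition. We locate both transitions and determine the relaxation time when first the graph size and then $d$ tend to infinity. Fix $\eps>0$. 1) The cluster (reconstruction) transition is at inverse temperature $\beta_d=\ln d+(\kappa+o(1))\sqrt{\ln d}$, with an explicit $\kappa=3.13\ldots$ 2) For $\ln\ln d\ll\beta-\ln d\le(\kappa-\eps)\sqrt{\ln d}$, the equilibrium overlap relaxes in $\exp[(\frac14+o(1))(\beta-\ln d)^2]$ sweeps. This is the parabolic law of fragile glasses, with its exact constant. 3) For $\ln d+(\kappa+\eps)\sqrt{\ln d}\le\beta\le(1-\eps)\ln^2d$, the Gibbs measure splits into exponentially many clusters, and an equilibrium configuration stays trapped for exponential time under any further cooling. 4) The replica symmetric free energy is exact for $\ln d\le\beta\le(1-\eps)\ln^2d$ and wrong at $(1+\eps)\ln^2d$.
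\end{abstract}

\section{Introduction}

Spin glass theory gives a common picture of many random optimization problems \cite{KMRSZ}. On cooling, local dynamics slows down until the Gibbs measure breaks into clusters. The free energy becomes singular only at a lower temperature, where the measure condenses.

A set $S$ of vertices is \emph{dominating} if every other vertex has a neighbour in $S$. The minimum dominating set (MDS) problem was treated by the replica symmetric cavity method in \cite{ZHZ}, and the related hitting set problem in \cite{MT}. Habibulla \cite{H} computed the cluster and condensation points of MDS numerically on random regular graphs of degrees $3$ to $10$. He observed that the heat bath relaxation time grows steeply towards the cluster point, and argued that annealing is then captured by one state. This raises three questions. (1) By what law does the relaxation time grow? (2) Where is the cluster transition, and does it trap the dynamics? (3) How far is it from condensation and from the ground state? We answer them for large degree.

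Let $G$ be a uniformly random $d$-regular graph on $n$ vertices, and put $L=\ln d$ and $z=e^{-\beta}$. The Gibbs measure on dominating sets is $\mu_G(S)=z^{|S|}/Z$. In the \emph{heat bath dynamics} each vertex $v$ is updated at rate one, so a unit of time is a sweep. If $S\setminus\{v\}$ is dominating, the update makes $v$ occupied with probability $z/(1+z)$ and empty otherwise. If not, $v$ stays occupied. Given $G$, the equilibrium overlap is
\[
q_G(t)=\E|S_0\cap S_t|\,/\,\E|S_0|,\qquad S_0\sim\mu_G .
\]
It is nonincreasing by reversibility. Let $I(u)=1-u+u\ln u$ on $[0,1]$ and $I(u)=0$ for $u>1$. Our two constants are
\[
\int_0^1I(u)\,du=\frac14,\qquad \kappa=\Big(\max_u\,uI(u)\Big)^{-1/2}=3.13\ldots
\]
Below, $\eps\in(0,1)$ is arbitrary, $d\ge d_0(\eps)$ is fixed, and ``w.h.p.'' refers to $n\to\infty$.

\begin{theorem}[parabolic law]\label{T1}
There is $K=K(\eps)$ such that, for $L+K\ln L\le\beta\le L+(\kappa-\eps)\sqrt L$, w.h.p.
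\[
q_G(t)\ge1-\eps\ \text{ for }t\le e^{(\frac14-\eps)(\beta-L)^2},\qquad
q_G(t)\le\eps\ \text{ for }t\ge e^{(\frac14+\eps)(\beta-L)^2}.
\]
\end{theorem}

The cluster point $\beta_d$ is where the one step replica symmetry breaking equations at Parisi parameter $y=\beta$ first have a nontrivial solution. Following \cite{MM}, we define it as the onset of reconstruction on the tree (Section 4).

\begin{theorem}[cluster transition]\label{T2}
(a) Reconstruction is impossible for $0\le\beta\le L+(\kappa-\eps)\sqrt L$. It is possible for $L+(\kappa+\eps)\sqrt L\le\beta\le2L^2$.

(b) Let $L+(\kappa+\eps)\sqrt L\le\beta\le(1-\eps)L^2$. There is $c>0$, independent of $n$, such that w.h.p.\ the following holds. A family of dominating sets of $\mu_G$-mass at least $1-e^{-cn}$ splits into clusters of mass at most $e^{-cn}$, at mutual Hamming distance at least $cn$. Start the dynamics from any set of this family, with any deterministic nondecreasing schedule $\beta_t\ge\beta$. With probability at least $1-e^{-cn}$ it stays within distance $e^{-\sqrt L/2}\,n/d$ of its start up to time $e^{cn}$.
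\end{theorem}

\begin{theorem}[condensation]\label{T3}
Let $\Phi(\beta)$ be the replica symmetric value \eqref{Phi}. For $L\le\beta\le(1-\eps)L^2$, $n^{-1}\ln Z\to\Phi(\beta)$ in probability. For $(1+\eps)L^2\le\beta\le2L^2$, w.h.p.\ $n^{-1}\ln Z\le\Phi(\beta)-c$ for some $c>0$. The minimum size of a dominating set is w.h.p.\ $(L-2\ln L+o_d(1))n/d$.
\end{theorem}

Thus at $\beta=L+x\sqrt L$, with $x>0$ fixed, the relaxation time is $d^{x^2/4+o(1)}$ if $x<\kappa$ and at least exponential in $n$ if $x>\kappa$.

The closest rigorous work on the dynamics is by Montanari and Semerjian \cite{MS}. They bound the relaxation time in terms of a point-to-set length, and prove a dynamical transition for diluted $p$-spin models. Their bounds do not determine the law of growth. Large degree reconstruction thresholds have been studied for colourings \cite{Sly,BS} and independent sets \cite{BST}. The scale $\sqrt{\ln d}$ comes from a different mechanism, described in Section 3.

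The parabolic law $\ln\tau\propto(\beta-\beta_0)^2$ is the signature of the facilitation theory of glasses \cite{ECG}. It is proved for the East model \cite{AD,CMRT}, where a kinetic rule is imposed on independent spins. Super-Arrhenius bounds are also known for the triangular plaquette model \cite{BHM}. The relation between facilitation and the cluster picture is discussed in \cite{FKZ}. To our knowledge, Theorems \ref{T1} and \ref{T2} are the first proof that a parabolic law with exact constant and a cluster transition occur in one model, under ordinary heat bath dynamics. For the ground state, the leading term $Ln/d$ is known \cite{AW}, and so is the analogous second term for binomial graphs of growing degree \cite{GLS}.

Section 2 sets up the replica symmetric solution and proves Theorem \ref{T3}, with the moment calculations in Appendix A. Section 3, the first main part, proves Theorem \ref{T1}. Section 4, the second main part, proves Theorem \ref{T2}. Section 5 discusses the results. Throughout, $C$ denotes absolute constants. The symbol $o(\cdot)$ refers to $d\to\infty$, except in $o(n)$.

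\section{Replica Symmetry}

We first describe the belief propagation (BP) fixed point as a measure on the tree, and then transfer it to the random graph.

\subsection{The measure on the tree}

Put $D=d-1$. Let $m(i,j)$ be the message from a vertex of occupation $i$ to a neighbour of occupation $j$. At a homogeneous fixed point of the BP equation of \cite{ZHZ,H} we may normalize $m(1,0)=m(1,1)=a$, $m(0,0)=1-a$ and $m(0,1)=\zeta$. The equation becomes
\begin{equation}\label{BP}
\zeta=1-a+b,\qquad b=\zeta h,\qquad h=(1-a)^D,\qquad a=\zeta z(1+b)^D .
\end{equation}
Here $b=(1-a)h/(1-h)$ decreases with $a$, so $z$ increases with $a$ from $0$ to $\infty$. Hence the positive solution is unique.

On the rooted $D$-ary tree, give a vertex the \emph{state} $1$ if it is occupied, $0$ if it is empty with an occupied child, and $*$ otherwise. A child in state $*$ is a private neighbour of its parent. Define probability laws $\mu_1,\mu_0,\mu_*$ of the configuration given the root state recursively, by
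\begin{equation}\label{tree}
\begin{gathered}
\mu=a\mu_1+(1-a)\mu_0,\qquad \mu^\circ=\mu+b\mu_*,\qquad \mu_*=\delta_0\otimes\mu_0^{\otimes D},\\
a\mu_1=\zeta z\,\delta_1\otimes(\mu^\circ)^{\otimes D},\qquad
(1-a)\mu_0+b\mu_*=\zeta\,\delta_0\otimes\mu^{\otimes D}.
\end{gathered}
\end{equation}
The first factor is the occupation $\sigma$ of the root. The others are the \emph{branches}, that is, the subtrees of its children. The measure $\mu$ lives on the \emph{closed} tree, where every vertex must be dominated. The measure $\mu^\circ$, of mass $1+b$, lives on the \emph{released} tree, where the root need not be dominated. On the $d$-regular tree define the probability measure
\[
\mu_T\ \propto\ z\,\delta_1\otimes(\mu^\circ)^{\otimes d}+\mathbf 1\{\text{some child is occupied}\}\,\delta_0\otimes\mu^{\otimes d}.
\]
Each of $\mu,\mu^\circ,\mu_T$ is reversible for the heat bath dynamics on its own tree. The density of $\mu_T$ and the Bethe value of $n^{-1}\ln Z$ are
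\begin{equation}\label{Phi}
\alpha=\frac{a(1+b)}{1+2ab},\qquad \Phi=\ln\frac{1+2ab}{\zeta}-\frac d2\ln(1+2ab).
\end{equation}

Put $k=Da$ and $\lambda=Db/(1+b)$; the latter increases with $\beta$. Under $\mu_1$ the number of children in state $*$ is $\Bin(D,\lambda/D)$. For $1\le\lambda\le3L^2$, which covers $L\le\beta\le2L^2$, expanding \eqref{BP} and \eqref{Phi} gives
\begin{equation}\label{asy}
\begin{gathered}
b\sim h\sim\lambda/d,\qquad k=d\alpha+o(1)=L-\ln\lambda+o(1),\qquad zd\sim ke^{-\lambda},\\
\beta=L-\ln L+\lambda+o(1),\qquad
\Sigma^*:=\Phi+\beta\alpha=\big(L^2-\lambda+o(L^2)\big)/d .
\end{gathered}
\end{equation}
For $\lambda\le1$, monotonicity gives $k\ge L-o(1)$ and $zd\ge(1/e-o(1))L$. For all $\beta\ge0$ we have $a\le2/3$, and so $\zeta\ge1/3$.

\subsection{From the tree to the random graph}

We work in the configuration model, which is simple with probability bounded away from zero. A labelling of the vertices has an empirical \emph{star law} $P$, the law of the labels of a random vertex and its $d$ neighbours in random order. Its edge marginal $E$ is symmetric. By the standard count (see \cite{BSz}), the expected number of labellings with a given feasible star law is $e^{n\Sigma(P)+o(n)}$, where
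\[
\Sigma(P)=H(P)-\tfrac d2H(E)
\]
and $H$ is entropy. Let $P^*$ be the star law of $\mu_T$. Then $\Sigma(P^*)=\Sigma^*$. Appendix A proves the following.

\begin{lemma}\label{mom}
(i) For $L\le\beta\le2L^2$, $P^*$ is the unique maximizer of $\Sigma(P)-\beta P(\sigma=1)$ among star laws of dominating sets.

(ii) For $L\le\beta\le(1-\eps)L^2$, every star law $P$ of a pair of sets, with both marginals $P^*$, has $\Sigma(P)\le2\Sigma^*$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T3}]
By (i), $\E Z=e^{n\Phi+o(n)}$ and $\Phi'=-\alpha$. In the range of (ii), the second moment method gives $Z\ge e^{n\Phi-o(n)}$ with probability $e^{-o(n)}$. Switching two edges changes $\ln Z$ by at most $4(\beta+\ln2)$, since adding the four endpoints restores domination. So $n^{-1}\ln Z$ is exponentially concentrated by Azuma's inequality \cite{W}, and it converges to $\Phi$.

Put $\beta_1=(1+\eps/2)L^2$. On $[\beta_1,2L^2]$ we have $(\Phi/\beta)'=-\Sigma^*/\beta^2>0$ by \eqref{asy}. On the other hand, $\beta^{-1}\ln Z$ is nonincreasing. Markov's inequality at $\beta_1$ now gives the second claim.

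The expected number of dominating sets of size at most $\alpha(\beta_1)n$ is at most $e^{n\Sigma^*(\beta_1)+o(n)}\to0$. By the first claim and (i), dominating sets of size $\alpha((1-\eps)L^2)n+o(n)$ exist w.h.p. The last claim follows from \eqref{asy}, as $\eps$ is arbitrary.
\end{proof}

We also use planting, as in \cite{AC,BST}. The \emph{planted} law gives a graph $G$ with a dominating set $S$ weight proportional to $\PP(G)z^{|S|}$. Let $L\le\beta\le(1-\eps)L^2$. Then w.h.p.\ $Z\ge e^{-o(n)}\E Z$. By Markov's inequality, an event of planted probability at most $e^{-cn}$ has $\mu_G$-probability at most $e^{-cn/2}$ w.h.p.

Under the planted law, the star law concentrates exponentially at $P^*$ by (i). Given the stars, the half-edges are paired uniformly subject to their labels. Hence the empirical law of neighbourhoods of any fixed radius concentrates exponentially at $\mu_T$. The dynamics has finite range and bounded rates, so for fixed $t$
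\begin{equation}\label{loc}
q_G(t)\to q(t):=\PP_{\mu_T}\big(\sigma(t)=1\mid\sigma(0)=1\big)\quad\text{in probability.}
\end{equation}

\section{Heat Bath Dynamical Process}

We first explain the mechanism informally, and then prove the lower and the upper bound on the relaxation time.

An occupied vertex has about $\lambda$ private neighbours, and it can leave only when all of them are covered by other vertices. A given site is covered by a vertex with at most $u\lambda$ private neighbours with probability about $e^{-\lambda I(u)}$. Such vertices move in turn with the help of rarer and faster ones. The cheapest route uses slow covers first and fast covers last. Its free energy cost is $\lambda^2\int I=\lambda^2/4$. The hierarchy works only if, at each level $u$, the cost $u\lambda\cdot\lambda I(u)$ of the covers is less than the gain $\beta\approx L$ from removing one vertex. This is the condition $\lambda<\kappa\sqrt L$.

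By \eqref{asy}, \eqref{loc} and monotonicity of $q_G$, it suffices to prove the following for each $\eps$. If $d\to\infty$, $\lambda/\ln L\to\infty$ and $\lambda\le(\kappa-\eps)\sqrt L$, then
\begin{equation}\label{goal}
q\big(e^{(1/4-\eps)\lambda^2}\big)\to1,\qquad q\big(e^{(1/4+\eps)\lambda^2}\big)\to0 .
\end{equation}
On each of our three trees, with its measure $\bar\mu$, write
\[
\cE(F)=\sum_v\int\mathbf 1\{v\in S,\ S\setminus v\text{ is allowed}\}\,\big(F(S)-F(S\setminus v)\big)^2\,d\bar\mu .
\]
If $-A$ is the generator, then $\cE(F)=(1+z)\langle F,AF\rangle$.

\subsection{Lower bound on the relaxation time}

Let $\PP^\circ$ be the law of the stationary dynamics on the released tree, and put $Y(t)=D\,\PP^\circ(\sigma(0)\ne\sigma(t))$. This function is continuous and nondecreasing, and $Y(0)=0$.

\begin{lemma}\label{branch}
If $Y(t)\le1$, then
\[
\PP^\circ(\text{the root state is $*$ at time $0$ but not at time $t$})\le Cb\,(Y(t)+a).
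\]
\end{lemma}

\begin{proof}
Write $Y=Y(t)$ and $\hat\sigma=e^{-tA}\sigma\in[0,1]$. Then $\mu^\circ(|\sigma-\hat\sigma|)\le2Y/D$. Since $xe^{-2x}\le1-e^{-x}$, also $t\cE(\hat\sigma)\le2Y/D$. Let $f=\prod_w(1-\sigma_w)$ and $F=\prod_w(1-\hat\sigma_w)$, where $\sigma$ and $\hat\sigma$ are evaluated on the branch of each child $w$.

Given the root occupation, the branches are independent with a common law $\nu\le\mu^\circ$, equal to $\mu$ or $\mu^\circ/(1+b)$. Under $\nu$, each of $1-\sigma$, $1-\hat\sigma$ and $(1-\hat\sigma)^2$ has mean at most $1-a/(1+b)+2Y/D$. The $(D-1)$-th power of this number is at most $Cb$.

Replacing one factor at a time gives $\mu^\circ(|f-F|)\le CbY$. The function $F$ ignores the root, and a move allowed inside a branch is allowed in that branch as a released tree. Hence $t\cE(F)\le CbY$. The indicator $\mathbf 1_*$ of root state $*$ differs from $f$ only when the root is occupied and no child is. This event has measure at most $Cab$. The lemma follows from
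\[
\langle\mathbf 1_*,(1-e^{-tA})\mathbf 1_*\rangle\le2\|\mathbf 1_*-F\|_2^2+2t\langle F,AF\rangle.\qedhere
\]
\end{proof}

Fix a large integer $M$. Put $\tau_0=1$ and, for $1\le l<M$,
\[
I_l=I(l/M),\qquad \ln\tau_l=(1-\eps)\frac{\lambda^2}M\sum_{i=1}^lI_i,\qquad \xi_l=e^{-(1-\eps/2)\lambda I_l}.
\]
Note that $a\le\xi_l$, because $\lambda=O(\sqrt L)$.

\begin{lemma}\label{pers}
Let $1\le m<M$ and $T\le\tau_m$. Suppose $Y(\tau_l)\le\xi_l$ for $1\le l<m$, and $Y(T)\le\xi_m$. Consider the stationary dynamics on the released or the $d$-regular tree, given that the root is occupied at time $0$. The root is vacated by time $T$ with probability at most $2e^{-\lambda I_m}$.
\end{lemma}

\begin{proof}
Until the root is vacated, its branches evolve as independent copies of $\PP^\circ$, independent of the root's clock. Let these copies run for all time. The root can leave only at a ring of its clock when no branch is in state $*$.

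By Chernoff's bound, at least $j=\lceil m\lambda/M\rceil$ branches are in state $*$ at time $0$, except with probability $e^{-\lambda I_m}$. Condition on which branches are, and select $j$ of them.

For $t\le T$ define $t_0=t$, $t_l=\tau_l\lfloor t_{l-1}/\tau_l\rfloor$ for $1\le l<m$, and $t_m=0$. A selected branch that is not $*$ at time $t$ has a \emph{level} $l\in[1,m]$ such that it is $*$ at $t_l$ and not at $t_{l-1}$. For fixed times and fixed $l$, this has conditional probability at most $C\xi_l$. Indeed, Lemma \ref{branch} applies, and the conditioning at time $0$ costs only a factor $(1+b)/b$.

Suppose the root leaves at time $t$. Assign a level to each selected branch, and let $n_l$ branches have level $l$. Then $\sum_l(n_l-\lambda/M)\ge0$. As $1/I_l$ is increasing, summation by parts gives an index $i$ with
\begin{equation}\label{abel}
\sum_{l=i}^mn_lI_l\ge\frac\lambda M\sum_{l=i}^mI_l .
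\end{equation}
Fix $i$ and $t_{i-1}$. These determine $t_i,\dots,t_m$. By independence, the probability that some of the branches can be assigned levels $l\ge i$ satisfying \eqref{abel} is at most
\[
(CM)^j\exp\Big(-(1-\eps/2)\frac{\lambda^2}M\sum_{l=i}^mI_l\Big).
\]
For $i>1$ there are at most $2\tau_m/\tau_{i-1}$ values of $t_{i-1}$. For $i=1$ the same number bounds the expected number of rings. The union bound over $i$ and $t_{i-1}$ is therefore at most $2M(CM)^je^{-\eps I_m\lambda^2/(2M)}\le e^{-\lambda}$.
\end{proof}

The conclusion of Lemma \ref{pers} implies $Y(T)\le4ke^{-\lambda I_m}<\xi_m$, since $\lambda/\ln L\to\infty$. So the continuous function $Y$ cannot reach $\xi_m$ by time $\tau_m$. By induction, $Y(\tau_m)\le\xi_m$ for all $m<M$. Lemma \ref{pers} with $m=M-1$ now gives $q(\tau_{M-1})\to1$. As $\ln\tau_{M-1}\ge(1-\eps)(\frac14-\frac1M)\lambda^2$, the first half of \eqref{goal} follows for large $M$.

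\subsection{Upper bound on the relaxation time}

The next inequality will also be used for non-reconstruction.

\begin{lemma}\label{transport}
Fix an integer $M\ge200/\eps$ and put $\eta=\eps/8$. Suppose $1\le\lambda\le\Lambda\le(\kappa-\eps)\sqrt L$ and $\Lambda/\ln L\to\infty$. Let $\bar\mu$ be $\mu$ or $\mu_T$. For large $d$, every $F$ with values in $[0,1]$ satisfies
\[
\bar\mu(F\mid\sigma=1)\le3L^{-16}+d^{1-\eta}\bar\mu(F)+e^{(1/8+1/M)\Lambda^2}\sqrt{d\,\cE(F)} .
\]
Here $\cE$ may be restricted to vertices of depth at most $4M$.
\end{lemma}

Take $\Lambda=\lambda$, $\bar\mu=\mu_T$ and $F=e^{-tA}\sigma$. The left side is $q(t)$, while $\bar\mu(F)=\alpha$ and $\cE(F)\le\alpha/t$. This gives the second half of \eqref{goal}, and so Theorem \ref{T1}.

\begin{proof}[Proof of Lemma \ref{transport}]
Implied constants may depend on $M$. Write $\lesssim$ for an inequality up to a factor $e^{O(\Lambda\ln L)}$. Such a factor is both $e^{o(\Lambda^2)}$ and $d^{o(1)}$. We have $1/z\lesssim d$ and $1/b\le D$. For $0\le l\le2M$ put
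\[
g=\lceil\Lambda/M\rceil,\qquad s_l=\Lambda I(l/M),\qquad B_l=g\sum_{0\le i<l}s_i .
\]
Then $B_{2M}\le(\frac14+\frac1M)\Lambda^2+O(\Lambda)$. The constant $\kappa$ enters through
\begin{equation}\label{key}
lg\,s_{l-1}\le(\kappa^{-2}+1/M)\Lambda^2+O(\Lambda)\le(1-2\eta)L\qquad(1\le l\le2M).
\end{equation}

\emph{Step 1: connections.} Say that probability laws $\nu,\nu'$ on one of our trees are \emph{connected at cost $K$} if, for all $F$ with values in $[0,1]$,
\[
|\nu(F)-\nu'(F)|\le e^{O(\Lambda\ln L)}\sqrt{K\cE(F)}+L^{O(1)}d^{-\eta/2}.
\]
This relation is symmetric and is preserved by mixtures. A chain of $O(\Lambda)$ connections of cost $K$ is a connection of cost $K$. The induction below has bounded depth, so the implied constants stay bounded.

Connections can be \emph{lifted} from a branch. Suppose $\nu,\nu'$ are connected at cost $K$ in a tree with measure $\mu'\in\{\mu,\mu^\circ\}$. Consider a tree with measure $\mu''$ whose root has $\Delta$ children. For each child $w$, let $\pi_w$ be a probability law for everything outside the branch of $w$. Assume that $\pi_w\otimes\mu'\lesssim K'\mu''$, and that moves allowed in the branch remain allowed under $\pi_w$. Then
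\begin{equation}\label{lift}
\frac1\Delta\sum_w\pi_w\otimes\nu\ \text{ and }\ \frac1\Delta\sum_w\pi_w\otimes\nu'\ \text{ are connected at cost }KK'/\Delta .
\end{equation}
To see this, apply the hypothesis with the outside frozen, and use Cauchy--Schwarz over $w$ and $\pi_w$. Different branches contribute disjoint terms of $\cE(F)$, which gives the factor $1/\Delta$.

\emph{Step 2: the laws.} Let the root have $\Delta$ children, with $\Delta=D$ for $\bar\mu=\mu$ and $\Delta=d$ for $\bar\mu=\mu_T$. Call a branch \emph{special} if its root is empty and has at most one occupied child. By \eqref{tree}, $\mu(\text{special})\le2kb\le L^2/d$. For $j\le2Mg$, let $\rho_j$ be $\mu^{\otimes(\Delta-j)}$ conditioned on having at least one branch with occupied root and at most $L^{20}$ special branches. This event has probability at least $1-L^{-16}$.

Let $\varphi_1,\dots,\varphi_j$ be laws on special branches. Let $[\sigma;\varphi_1,\dots,\varphi_j]$ be the law with root occupation $\sigma$, with the $\varphi_i$ placed independently at distinct uniformly random children, and with $\rho_j$ on the other children. If $\varphi_i\le(K_i/b)\mu^\circ$ for all $i$, then
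\begin{equation}\label{dens}
[\sigma;\varphi_1,\dots,\varphi_j]\lesssim d^{\sigma}K_1\cdots K_j\,\bar\mu ,
\end{equation}
provided that, when $\sigma=0$, no $\varphi_i$ charges the state $*$. Indeed, a configuration is compatible with at most $(L^{20}+j)^j$ placements, and each placement has probability at most $2D^{-j}\le2b^j$. The rest is \eqref{tree} and $1/z\lesssim d$. The same bound holds if one $\varphi_i$ is replaced by $\mu^\circ$ (by $\mu$ when $\sigma=0$) at a fixed child, and its factor $K_i$ is omitted.

For $0\le m\le2M$, let $\nu_m^+$ be the mixture of the laws $[1;\mu_*,\dots,\mu_*]$ with $j$ entries, where $j$ is $\Bin(\Delta,b/(1+b))$ conditioned on $j\le mg$. By Stirling's formula and $\lambda\le\Lambda$, this last event has probability at least $L^{-O(1)}e^{-s_m}$. Hence, for $\Delta=D$,
\[
\nu_m^+\le L^{O(1)}e^{s_m}\mu_1 .
\]
Let $\theta_m$ be the law of a branch with empty root, $\nu_m^+$ at one uniformly random child, and $\mu_0$ at the others. It describes a site covered by a single vertex having at most $mg$ private children. The $D$ choices of the child have disjoint supports. So \eqref{tree} and $Da\ge1$ give
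\begin{equation}\label{theta}
\theta_m\le L^{O(1)}e^{s_m}\mu/b .
\end{equation}
Finally, let $\nu_m^-$ be the mixture of the laws $[0;\theta_{m-1},\dots,\theta_{m-1}]$, with the same distribution of $j$ as in $\nu_m^+$. For $m=0$ the list is empty. By \eqref{key}, \eqref{dens} and \eqref{theta},
\begin{equation}\label{minus}
\nu_m^-\le d^{1-\eta}\bar\mu .
\end{equation}
We prove by induction on $m$ that \emph{$\nu_m^+$ and $\nu_m^-$ are connected at cost $de^{B_m}$, using vertices of depth at most $2m$.} Assume this on the closed tree for all $l<m$.

\emph{Step 3: covering a private neighbour.} For $l<m$, the laws $\mu_*$ and $\theta_l$ are connected in the released tree at cost $de^{B_l}$.

Take $\pi_w=\delta_0\otimes\mu_0^{\otimes(D-1)}$, so that $\pi_w\otimes\mu\le\mu^\circ/b$. By \eqref{lift}, $\theta_l$ is connected at this cost to $D^{-1}\sum_w\pi_w\otimes\nu_l^-$. The density of this mixture with respect to $\mu_*$ is an average of $D$ independent variables of mean one. They are bounded by $d^{1-\eta}$, by \eqref{minus}. So the mixture is within $d^{-\eta/2}$ of $\mu_*$ in total variation.

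\emph{Step 4: exchanging a cover.} For $i<l<m$, the laws $\theta_i$ and $\theta_l$ are connected in the closed tree at cost $de^{B_l}$.

Let $\theta_{il}$ have empty root, $\nu_i^+$ and $\nu_l^+$ at two distinct random children, and $\mu_0$ at the others. Let $\pi_w$ have empty root, $\nu_i^+$ at a random child other than $w$, and $\mu_0$ at the remaining ones. As in \eqref{theta}, $\pi_w\otimes\mu\lesssim\mu/b$. The root stays dominated whatever happens in the branch of $w$. The argument of Step 3 therefore connects $\theta_{il}$ to $\theta_i$ at cost $de^{B_l}$. In the same way, $\theta_{il}$ is connected to $\theta_l$ at cost $de^{B_i}\le de^{B_l}$.

\emph{Step 5: removing the root.} Fix $j\le mg$ and start from $[1;\mu_*,\dots,\mu_*]$. Split the $j$ entries into groups $0,\dots,m-1$ of size at most $g$. We change one entry at a time. Give the entry $\theta_l$ weight $s_l$ and the entry $\mu_*$ weight $0$. By \eqref{lift}, \eqref{dens} and \eqref{theta}, changing an entry to $\theta_l$ by Step 3 or Step 4 costs $d^\sigma e^{s+B_l}$, where $s$ is the total weight of the other entries. There are three stages.
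\begin{enumerate}
\item With $\sigma=1$, for $l=m-1,m-2,\dots,0$ in this order, change the entries of group $l$ from $\mu_*$ to $\theta_l$. Here $s\le B_m-B_l$, so the cost is at most $de^{B_m}$.
\item Empty the root. This is allowed, because no branch is in state $*$ and $\rho_j$ supplies an occupied child. By \eqref{dens} and Cauchy--Schwarz, the cost is at most $de^{B_m}$.
\item With $\sigma=0$, for $l=1,\dots,m-1$ in this order, change the entries of groups $0,\dots,l-1$ from $\theta_{l-1}$ to $\theta_l$. Here $s\le lg\,s_{l-1}+B_m-B_l$, so by \eqref{key} the cost is again at most $de^{B_m}$.
\end{enumerate}
After $O(\Lambda)$ changes we reach $[0;\theta_{m-1},\dots,\theta_{m-1}]$. For $m=0$ only the second stage occurs. Mixing over $j$ completes the induction.

Finally, $\Bin(\Delta,b/(1+b))$ exceeds $2\Lambda$ with probability at most $e^{-\Lambda/4}\le L^{-16}$. So $\nu_{2M}^+$ is within $2L^{-16}$ of $\bar\mu(\,\cdot\mid\sigma=1)$ in total variation. The connection for $m=2M$, together with \eqref{minus}, proves the lemma.
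\end{proof}

\section{Cluster Transition at $y=\beta$}

We first treat the tree below and above the transition, and then the clusters and the annealing process on the random graph.

Let $P_1,P_0,P_*$ be the laws of the states at depth $\ell$ under $\mu_1,\mu_0,\mu_*$. \emph{Reconstruction is impossible} if their mutual total variation distances tend to zero as $\ell\to\infty$, and possible otherwise. Integrals below are sums over these states. Put $Q=aP_1+(1-a)P_0$, $p=aP_1/Q$ and $R=Q^{\otimes D}$. With primes for depth $\ell+1$, \eqref{tree} gives
\begin{equation}\label{rec}
aP_1'=\zeta z(Q+bP_*)^{\otimes D},\qquad (1-a)P_0'=\zeta R(1-\psi),\qquad bP_*'=bP_0^{\otimes D}=\zeta R\psi,
\end{equation}
where $\psi=\prod_w(1-p_w)$ over the children. In particular $Q'\ge aP_1'\ge\zeta zR$.

\subsection{Below the transition}

Let $0\le\beta\le L+(\kappa-\eps)\sqrt L$. Define
\[
X_\ell=\chi^2(P_1\|Q)=a^{-1}\!\int pP_1-1,\qquad V_\ell=b^2\chi^2(P_*\|Q).
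\]
As in \cite{Sly,BST}, we first obtain a rough bound and then a contraction. The rough bound is
\begin{equation}\label{rough}
X_\ell\le dL^{-16}\quad\text{for all large }\ell .
\end{equation}
If $\lambda\ge1$, apply Lemma \ref{transport} with $\eps/2$ in place of $\eps$, $\Lambda=(\kappa-\eps/2)\sqrt L$ and $F=p$. For $\ell>4M$ the restricted form $\cE(F)$ vanishes, and $\mu(F)=a$. So $\int pP_1\le4L^{-16}$, which gives \eqref{rough}.

If $\lambda<1$, use $p\ge z/(1+z)$, valid for $\ell\ge1$ by \eqref{rec}. It gives $\psi\le d^{-1/3}$. For $\ell\ge2$ it follows that $bP_*/Q\le2d^{-1/3}$, and so $DV_\ell=o(1)$. Then $\int P_1'^2/R\le e^{DV_\ell}\le2$ and $Q'\ge R/4$, whence $X_{\ell+1}\le8$.

Now assume \eqref{rough}, and let $\mathcal B=\{\psi>1/2\}$. Outside $\mathcal B$ we have $Q'\ge R/6$. On $\mathcal B$ we have $\sum_wp_w<1$. Under $R$ the $p_w$ are independent, with mean $a$ and variance $a^2X_\ell$. Split the children into two halves. On $\mathcal B$, the sum over each half is below half its mean. Use Chebyshev's inequality for one half. For the other, use the bound $\exp(-t^2/2\sum\E p_w^2)$ for a downward deviation $t$ of a sum of independent nonnegative variables. This gives
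\[
R(\mathcal B)\le X_\ell\,e^{-L^{15}}.
\]

Write $\|f\|^2=\int f^2/Q'$, $u=\|P_1'-R\|$ and $v=b\|P_*'-R\|$. The quantity $\chi=\chi^2(P_0\|Q)=a^2X_\ell/(1-a)^2$ satisfies $1+\chi\le1/(1-a)$. Hence
\[
b^2\chi^2(P_*'\|R)=b^2\big((1+\chi)^D-1\big)\le b^2D\chi/h\le Ck^2e^{-k}X_\ell/d\le L^3X_\ell/d^2 .
\]
Also $x:=\chi^2(P_1'\|R)\le e^{DV_\ell}-1$. On $\mathcal B$ we use $Q'\ge aP_1'\ge\zeta zR$, $b|P_*'-R|\le2R$ and $P_1'(\mathcal B)\le R(\mathcal B)+\sqrt{xR(\mathcal B)}$. Since $1/z\le d^2$ and $1/a\le d$, we obtain
\[
v^2\le L^4X_\ell/d^2,\qquad u^2\le7x+X_\ell/d .
\]
By \eqref{rec}, $Q'-R=a(P_1'-R)-b(P_*'-R)$. The triangle inequality gives
\[
\sqrt{X_{\ell+1}}\le u+v,\qquad u\le3\big(\sqrt{X_{\ell+1}}+v\big),\qquad \sqrt{V_{\ell+1}}\le2v+bu .
\]
The last two inequalities and $b\le L/d$ yield $DV_{\ell+1}\le L^5(X_\ell+X_{\ell+1})/d$, which is at most $1$ by \eqref{rough}. The first inequality, one level further, then yields
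\[
X_{\ell+2}\le L^6(X_\ell+X_{\ell+1})/d .
\]
So $X_\ell\to0$ and $V_\ell\to0$, and reconstruction is impossible.

\subsection{Above the transition}

Let $L+(\kappa+\eps)\sqrt L\le\beta\le2L^2$. By \eqref{asy}, $\lambda^2/\kappa^2\ge(1+\eps/2)\beta$. The maximizer $u_*=0.284\ldots$ of $uI(u)$ satisfies $I(u_*)=(1-u_*)/2=0.357\ldots$ Put
\[
J=\lceil u_*\lambda\rceil,\qquad \xi=e^{-(1-\eps/8)\lambda I(u_*)},\qquad \vartheta=e^{-\eps\lambda/50}.
\]
Then $\xi\le e^{-\sqrt L/2}$ and $J\ln(1/\xi)\ge(1+\eps/4)\beta$, so $\xi^J/z\le\xi^{\eps J/5}$. For large $d$,
\begin{equation}\label{three}
k\,\PP\big(\Bin(D,\lambda/D)<J\big)\le\vartheta\xi,\qquad k(4\xi)^J/z\le\vartheta\xi,\qquad zd/\xi\le\vartheta\xi .
\end{equation}
The first inequality is Chernoff's bound. The third uses $zd\sim ke^{-\lambda}$ and $2I(u_*)<0.72$.

Define
\[
\Omega_\ell=\int\min\big(aP_1,(1-a)P_0+bP_*\big),\qquad \Gamma_\ell=\int\min\big(bP_*,(1-a)P_0\big).
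\]
We show by induction that $D\Omega_\ell\le\xi$ and $\Gamma_\ell\le3b\xi$. Both quantities vanish at $\ell=0$. By \eqref{rec},
\[
\Gamma_{\ell+1}\le2b\int(1-\psi)P_*'\le2bD\int pP_0\le3bD\Omega_\ell .
\]
The function $f=Q/(Q+bP_*)\le1$ satisfies $\int fP_*\le(\Omega_\ell+\Gamma_\ell)/b\le4\xi$. Condition on which children of an occupied root are in state $*$, and keep the factors of $J$ of them. Then \eqref{three} gives
\[
D\Omega_{\ell+1}=k\int\min\Big(1,z^{-1}\prod_wf_w\Big)P_1'\le2\vartheta\xi\le\xi .
\]
If reconstruction were impossible, then $\liminf D\Omega_\ell\ge k>\xi$. This proves Theorem \ref{T2}(a).

\subsection{Clusters and simulated annealing}

Keep $J,\xi,\vartheta$, and assume also $\beta\le(1-\eps)L^2$. Put $r=\lfloor\xi n/d\rfloor$ and $r_0=\sqrt\vartheta\,r$. Both are linear in $n$, and $\beta r_0\le r/10$ for large $d$. In the spirit of the Franz--Parisi potential \cite{FP}, define
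\[
W(S)=\sum_{S'\text{ dominating},\ |S\triangle S'|\le r}e^{|S\triangle S'|}\,z^{|S'|-|S|}.
\]

Under the planted law, reveal $S$ and all edges meeting $S$. A private neighbour of $v\in S$ is a vertex outside $S$ whose only edge to $S$ goes to $v$. Call $v$ \emph{soft} if it has fewer than $J$ private neighbours, and \emph{hard} otherwise. By Section 2.2 and \eqref{three}, except with exponentially small probability, $|S|\le2\alpha n$ and at most $2\vartheta r$ vertices are soft. The unrevealed half-edges are paired uniformly.

Fix $S^+=S'\setminus S$, of size at most $r$, and fix $S\setminus S'$, containing $j$ hard vertices. If $S'$ is dominating, at least $Jj-|S^+|$ specified vertices outside $S\cup S^+$ each have an edge to $S^+$. For $i$ specified vertices this is impossible when $i>dr$. Otherwise it has probability at most $(d\cdot dr)^i(dn/2)^{-i}\le(2\xi)^i$. Summing over $S'$ and using \eqref{three}, the conditional expectation of $W(S)$ is at most
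\[
\Big(1+\frac{ez}{2\xi}\Big)^n\Big(1+\frac ez\Big)^{2\vartheta r}\Big(1+\frac{e(2\xi)^J}z\Big)^{2\alpha n}\le e^{C\beta\vartheta r}\le e^{r_0/2}.
\]
Call $S$ \emph{good} if $W(S)\le e^{r_0}$ and $\beta\big||S|-\alpha n\big|\le n\Sigma^*/4$. By Markov's inequality and Section 2.2, w.h.p.\ the good sets have $\mu_G$-mass at least $1-e^{-cn}$.

\emph{Clusters.} Let $S,S'$ be good and at distance at most $r$, with $|S'|\le|S|$. Then $e^{|S\triangle S'|}\le W(S)$, so their distance is at most $r_0\le r/2$. Thus being within distance $r_0$ is an equivalence relation on good sets, and different classes are more than $r$ apart. The class of $S$ has mass at most $W(S)z^{|S|}/Z$. By Theorem \ref{T3} this is at most $e^{r_0-n\Sigma^*/2}$. It is exponentially small, because $r_0\le n/d$ and $\Sigma^*\ge\eps L^2/(2d)$.

\emph{Trapping.} Start from a good $S$, and put $N=\lceil2r_0\rceil$. A dominating $S'$ within distance $r$ of $S$, with $|S'|\le|S|+N$, satisfies $e^{|S\triangle S'|}z^N\le W(S)$. Its distance from $S$ is therefore at most $r_0+\beta N<r-1$. So the process cannot leave the ball of radius $r$ before its size reaches $|S|+N$.

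Condition on the update times. Let $z=z_0\ge z_1\ge z_2\ge\cdots$, where $z_i$ is the value of $e^{-\beta_t}$ at update $i$. Let $p_i(S')$ be the probability of being at $S'$ after update $i$, with size below $|S|+N$ at all earlier steps. We claim that
\[
p_i(S')\le z^N z_i^{\,|S'|-|S|-N}.
\]
This holds for $i=0$. On the support of $p_i$ the exponent of $z_i$ is nonpositive, so the bound remains true with $z_{i+1}$ in place of $z_i$. Update $i+1$ preserves the measure $z_{i+1}^{|S'|}$, and so it preserves the bound.

Consequently, the size first reaches $|S|+N$ at update $i$ with probability at most
\[
z^N\,\#\{S'\text{ dominating}:\ |S\triangle S'|\le r,\ |S'|=|S|+N\}\le e^{-N}W(S)\le e^{-r_0}.
\]
The expected number of updates by time $T$ is $nT$. So the process leaves the ball by time $T$ with probability at most $nTe^{-r_0}$. This proves Theorem \ref{T2}(b).

\section{Discussion}

For large degree, the two transitions found numerically in \cite{H} exist and are far apart: $\beta_d=L+(\kappa+o(1))\sqrt L$, while condensation occurs at $(1+o(1))L^2$. Both tend to infinity with the degree, in line with the upward trend reported there.

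That paper also identifies the energy at $\beta_d$ with the threshold density $x_c$ below which no dominating set exists. This identification fails for large $d$. By \eqref{asy} and Theorem \ref{T3},
\[
d\,\alpha(\beta_d)=L-\tfrac12\ln L-\ln\kappa+o(1),\qquad d\,x_c=L-2\ln L+o(1).
\]

Our results have three limits. They do not cover small degrees. They do not resolve the window of width $o(\sqrt L)$ around $\beta_d$, where a power law divergence like the one fitted in \cite{H} would have to occur. Finally, Theorem \ref{T2}(b) concerns cooling from a typical equilibrium configuration. Whether an annealing run that is already out of equilibrium at $\beta_d$ can end substantially below density $\alpha(\beta_d)$ remains open.

\appendix
\section{First and second moments}

\begin{proof}[Proof of Lemma \ref{mom}(i)]
Let $P$ be a maximizer. If its edge marginal $E$ misses the type $00$ or $01$, the density is at least $1/2$. The value is then at most $\ln2-\beta/2<\Phi$, which is impossible.

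If $E$ misses $11$, mix $P$ with weight $t$ with the star law in which every vertex has exactly one occupied neighbour. The value increases by at least $t\ln(1/t)/(2d)-O(t)$, which is positive for small $t$. So $E$ has full support. Mixing with $P^*$ then shows that $P$ charges every dominated star.

The Lagrange conditions now give $P\propto z^{\sigma_0}\prod_{i=1}^dm(\sigma_i,\sigma_0)$ on dominated stars, where $m(i,j)m(j,i)=E(i,j)$. Taking the edge marginal shows that $m$ is a positive BP fixed point. By uniqueness in \eqref{BP}, $P=P^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mom}(ii)]
Let $p$ be the law of the root label $t\in\{0,1\}^2$, and put $c_0=p(11)-\alpha^2$. If $p(11)\ge(1-\eps/2)\alpha$, count all choices of the second set given the first. By \eqref{asy} this gives $\Sigma(P)\le\Sigma^*+(\eps/2+o(1))L^2/d\le2\Sigma^*$. So assume $p(11)\le(1-\eps/2)\alpha$.

Put $\Psi_t=\KL\big(P(\text{leaves}\mid t)\,\|\,E(\cdot\mid t)^{\otimes d}\big)$. Then
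\[
\Sigma(P)=H(p)-\tfrac d2\KL(E\|p\otimes p)-\sum_tp(t)\Psi_t .
\]
The same identity holds for $P^*$, with last term $(1-\alpha)\Psi^*$ coming from the empty root. As $\Sigma^*>0$, we have $\Psi^*=O(L^2/d)$.

The edge law of $P^*$ has density $\phi(i,j)=1+\varrho(i-\alpha)(j-\alpha)$ with respect to the product of its marginals, where $\varrho=O(b)$. Define the probability law
\[
\tilde E(t,t')=\frac{p(t)p(t')\phi(t_1,t_1')\phi(t_2,t_2')}{1+\varrho^2c_0^2},\qquad\text{and put}\quad\delta=\sum_{t,t'\ne00}|E-\tilde E|(t,t').
\]
The bound $\KL(\nu\|\nu')\ge\sum(\sqrt\nu-\sqrt{\nu'})^2$ shows that the mutual information of $p$ is at least $c_0^2/(4\alpha)$. It also gives $\KL(E\|\tilde E)\ge\delta^2/(2\delta+C\alpha^2)$. Moreover, $\KL(E\|p\otimes p)$ equals twice its one-copy value plus $\KL(E\|\tilde E)-\ln(1+\varrho^2c_0^2)$. Since $d\varrho^2=o(1)$,
\begin{equation}\label{A1}
\Sigma(P)-2\Sigma^*\le-\frac{dc_0^2}{5L}-\frac{d\,\delta^2}{4\delta+C\alpha^2}+2(1-\alpha)\Psi^*-\sum_tp(t)\Psi_t .
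\end{equation}
If $\delta>d^{-3/2}$, this is negative. So assume $\delta\le d^{-3/2}$.

The marginal of $\tilde E$ is $p+O(\varrho^2|c_0|)$. Hence $\|E-\tilde E\|_1=O(\delta+\varrho^2|c_0|)$. The law $\tilde E(\cdot\mid00)$ is $p$ multiplied by a factor $1+O(\varrho\alpha)$ for each coordinate. The covariance of a law on $\{0,1\}^2$ is the determinant of its table. So the means $x,x'$ and the covariance $c$ of $E(\cdot\mid00)$ satisfy
\[
x,x'=a+o(1/d),\qquad c=(1+o(1))c_0+O(\delta).
\]

For $X\in\{0,1\}^d$ and $0<r\le1$, put
\[
f_r(X)=r^{|X|}\mathbf 1\{X\ne0\},\quad N_r(x)=(1-x+rx)^d-(1-x)^d,\quad \gamma_r(x)=dx\ln r-\ln N_r(x).
\]
The function $\gamma_r(x)$ is concave in $\ln r$. It is convex in $x$, because $N_r(x)=d\int_{1-x}^{1-x+rx}u^{d-1}du$ is log-concave by Pr\'ekopa's theorem.

Under $P^*$, the leaves of an empty root are independent Bernoulli$(a)$ variables conditioned on not all being zero. If $x^*$ is their mean, it follows that $\Psi^*=\gamma_{r^*}(x^*)$, where $r^*x^*/(1-x^*)=a/(1-a)$.

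For $t=01$ and $t=10$, the variational formula for $\KL$ bounds $\Psi_t$ below by $\gamma_{r^*}$, evaluated at the leaf mean of the copy whose root is empty. For $t=00$, choose $r,r'$ maximizing $\gamma_r(x)$ and $\gamma_{r'}(x')$. The stationarity condition is
\begin{equation}\label{A2}
(1-r)(1-x+rx)^{D}=(1-x)^{D},
\end{equation}
and it has a root with $0<1-r=O(h)$. The same holds for $r'$. The variational formula gives
\[
\Psi_{00}\ge\gamma_{r^*}(x)+\gamma_{r^*}(x')-\ln\frac{U(c)}{U(0)} .
\]
Here $U(c)$ is the mean of $f_r(X)f_{r'}(X')$ under $E(\cdot\mid00)^{\otimes d}$. Explicitly,
\[
U(c)=\sum_{i,j\in\{0,1\}}(-1)^{i+j}\big[(1-e_ix)(1-e_j'x')+c\,e_ie_j'\big]^d,
\]
with $e_0=1-r$, $e_0'=1-r'$ and $e_1=e_1'=1$.

We have $U(0)=1-o(1)$, and $U'(0)=0$ by \eqref{A2}. Since $dc\le(1-\eps/2+o(1))L$, between $0$ and $c$ we have $|U''|\le Cd^2h^2\,d^{1-\eps/2+o(1)}$. Hence $\ln(U(c)/U(0))\le d^{1-\eps/3}c^2$. Jensen's inequality for $\gamma_{r^*}$, applied in each copy, now yields
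\[
\sum_tp(t)\Psi_t\ge2(1-\alpha)\Psi^*-Cd^{1-\eps/3}(c_0^2+\delta^2).
\]
Inserting this in \eqref{A1} gives $\Sigma(P)\le2\Sigma^*$ for large $d$.
\end{proof}

\end{document}
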